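\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\norm}[1]{\|#1\|}

\title{Learning to Stabilize Linear Systems can be Unnecessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a stabilizing gain for an underactuated linear system can take exponentially many samples, even when the system is non-explosive, i.e., has spectral radius at most one. We ask how many samples are needed if the controller must still be linear, but may vary periodically in time. The answer is none. We construct a random linear periodic controller, drawn without any data, that stabilizes each robustly coupled non-explosive system with probability as close to one as desired. Its only random ingredient is a point of the unit circle that has to avoid the poles, and we prove that knowledge of such a point is exactly what linear control requires. The construction also yields a single deterministic linear time-varying output feedback that drives to zero every noiseless, stabilizable, detectable, non-explosive system, of any order. The statistical difficulty reappears in the speed of convergence. For controllability index $\kappa$ and coupling $\mu$, decay at rate $e^{-\gamma t}$, or tolerance of poles of modulus $e^{\gamma}$, requires nearly $\gamma^2\mu^{-2\kappa}$ samples. This lower bound holds for all linear controllers, with arbitrary memory and time variation.
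\end{abstract}

\section{Introduction}
Consider the problem of stabilizing an unknown system
\begin{equation}\label{eq:system}
S:\qquad x_{t+1}=Ax_t+Bu_t+Hw_t,
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^p$, and Gaussian noise $w_t$. The usual approach is to run an experiment of length $N$ and to compute from the data a gain $K$ with $\rho(A+BK)<1$. \citet{tsiamis2022} proved that $N$ may have to be exponential in the dimension. Their result concerns non-explosive systems, $\rho(A)\le1$, in which the input reaches the whole state through $\kappa$ links of strength at least $\mu$. They exhibit two such systems that differ in one sign. No gain stabilizes both, and telling them apart takes about $\mu^{-2\kappa}$ samples. Adding memory to a time-invariant controller does not remove this obstruction \citep{zeng2026}.

An unknown sign is less of an obstacle if the gain may change with time. Apply the gains $k,-k,k,-k,\dots$ to the scalar system $x_{t+1}=x_t+bu_t$. Then
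\begin{equation}\label{eq:alternate}
x_{t+2}=(1-b^2k^2)x_t,
\end{equation}
which is stable for all $0<|bk|\le 1$. This uses a pole that is simple and whose location is known. A general non-explosive system has an unknown input matrix and Jordan blocks of unknown size at unknown frequencies. We are led to two questions. \emph{How much data is needed to stabilize such a system by a linear periodic controller? If the exponential difficulty disappears, where does it go?} We answer them as follows.

\textbf{Stabilization with Zero Samples.} The entire class of \citet{tsiamis2022} can be stabilized with $N=0$, at any confidence level, by a randomly drawn linear periodic controller with at most $5\kappa n$ states (Theorem~\ref{thm:zero}). The controller does not adapt or switch. All of its coefficients are fixed before it is connected to the plant.

\textbf{A Universal Linear Controller.} One deterministic linear time-varying output feedback drives to zero the state of every noiseless non-explosive system that is stabilizable and detectable (Theorem~\ref{thm:universal}). It depends only on the numbers of inputs and outputs. We also determine which prior knowledge of the poles suffices for exponential stabilization by a linear controller. The poles must lie in the closed unit disk, and one point of the unit circle must be known not to be a pole (Theorem~\ref{thm:iff}).

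\textbf{Exp($n$) Lower Bounds for All Linear Controllers.} Learning becomes hard again once we require a decay rate that is not exponentially slow, or allow a pole slightly outside the unit circle (Theorem~\ref{thm:lower}). Thus non-explosiveness, which \citet{tsiamis2022} assume for ease of presentation, decides between zero and exponentially many samples.

These are results about what linear feedback can and cannot do. The controllers that we construct have long periods and may amplify noise enormously; see Remark~\ref{rem:noise}.

\subsection{Related Work}
\textbf{Learning to Stabilize.} Upper bounds for learning a gain were obtained by \citet{faradonbeh2019}, \citet{dean2020}, and \citet{hu2022}, among others. \citet{zeng2023} extended the lower bound of \citet{tsiamis2022} to explosive systems with full-rank noise. Recently, \citet{zeng2026} showed that dynamic time-invariant feedback stabilizes both systems of the pair of \citet{zeng2023}, but fails on pairs that differ in a sign. They leave open how memory affects sample complexity. \citet{fujinami2026} and \citet{shakouri2026} meet the same sign obstruction and point to nonlinear feedback as the remedy.

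\noindent\textbf{Adaptive Stabilization.} Nonlinear controllers can dispense with offline data, because they tune or switch their gains during operation \citep{nussbaum1983,martensson1985}. In particular, every compact set of stabilizable systems has a common nonlinear dynamic stabilizer \citep{shakouri2026}. This is false for linear controllers, as Theorem~\ref{thm:iff} shows. We are not aware of an earlier linear controller in discrete time that is universal in the sense of Theorem~\ref{thm:universal}.

\noindent\textbf{Periodic Control.} \citet{kpt1985} proved that any \emph{finite} set of plants has a common linear periodic stabilizer. For compact sets of \emph{continuous-time} plants, \citet{luo2002} and \citet{miller2006} designed linear periodic controllers that probe the plant in order to evaluate a polynomial in its unknown parameters. We borrow this idea. Their designs sample so fast that the state hardly moves while it is being probed. In discrete time this option is absent, and the main work in this paper is to replace it.

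\noindent\textbf{Other Tools.} Computing gradients through experiments on the plant is standard in iterative tuning and learning control \citep{hjalmarsson1998,bolder2018}. That a gap in the spectrum makes a signal predictable goes back to Szeg\H{o} and Kolmogorov, and \citet{marsden2025} use small monic polynomials to predict unknown linear systems. Our lower bound rests on a classical Bernstein--Walsh argument with the extremal function of \citet{pommerenke1960}.

\subsection{Notation}
We write $X'$ for the transpose, $\rho(X)$ for the spectral radius, and $\norm{\cdot}$ for the Euclidean and spectral norms. The canonical basis vectors are $e_l$, and $\mathrm{i}$ is the imaginary unit. The symbol $\poly(\cdot)$ stands for a polynomial with absolute degree and coefficients. Throughout, $\Lambda_0\ge5$ is a sufficiently large absolute integer.

\section{Problem Statement}
We adopt the experiment model and the system classes of \citet{tsiamis2022}.

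\begin{assumption}\label{ass:main}
The noise $w_t\sim\mathcal N(0,I)$ is i.i.d., $B$ has full column rank, and $\norm A,\norm B,\norm H\le M$ for a known $M\ge1$. The learner observes one trajectory of length $N$ from $x_0=0$. It may use any causal randomized policy with $\E\norm{u_t}^2\le\sigma_u^2$.
\end{assumption}

Let $\C_k=[B\ \ AB\ \cdots\ A^{k-1}B]$. The controllability index $\kappa$ is the first $k$ for which $\C_k$ has rank $n$. In a suitable orthonormal basis, a controllable pair takes the staircase form. There $A$ is block upper Hessenberg with $\kappa$ block rows, only the first block $B_1$ of $B$ is nonzero, and $B_1$ and the subdiagonal blocks of $A$ have full row rank. The pair is \emph{$\mu$-robustly coupled} if the singular values of these blocks are all at least $\mu$.

We denote by $\CC^{\mu,a}_{n,\kappa}$ the class of $\mu$-robustly coupled systems of dimension $n$ and index $\kappa$ that satisfy Assumption~\ref{ass:main} and $\rho(A)\le a$. The number of inputs is known to the learner. The non-explosive class is $\CC^{\mu}_{n,\kappa}=\CC^{\mu,1}_{n,\kappa}$. We use one fact about it, from \citet[Appendix~B]{tsiamis2022}, who build on \citet{tsiamis2021}:
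\begin{equation}\label{eq:gramian}
\sigma_{\min}^{-1}(\C_\kappa\C_\kappa')\le\mu^{-2}(3M/\mu)^{2\kappa}\qquad\text{for all }S\in\CC^\mu_{n,\kappa}.
\end{equation}
The only change we make to the problem is the form of the learner's output.

\begin{definition}[Linear controllers]
A linear controller $\K$ is a law $u_t=\sum_{s=0}^tK_{t,s}x_s$ with fixed real matrices $K_{t,s}$. If $x_t=\Phi_tx_0$ is the noiseless closed-loop response, its growth rate is
\[
\rho(S,\K)\triangleq\limsup_{t\to\infty}\norm{\Phi_t}^{1/t}.
\]
A periodic controller of period $T$ is a linear controller realized as
\[
\eta_{t+1}=A^c_t\eta_t+B^c_tx_t,\qquad u_t=C^c_t\eta_t+D^c_tx_t,\qquad\eta_0=0,
\]
with $T$-periodic matrices. Its order is the dimension of $\eta_t$. It \emph{stabilizes} $S$ if the noiseless dynamics of $(x_t,\eta_t)$ are exponentially stable from all initial conditions.
\end{definition}

For a constant gain, $\rho(S,\K)=\rho(A+BK)$. If a periodic controller stabilizes $S$, then $\rho(S,\K)<1$, and $\sup_t\E\norm{x_t}^2<\infty$ in the presence of noise. Output feedback is defined in the same way, with $y_s=Cx_s\in\R^m$ in place of $x_s$. A learner maps the data and its own randomness measurably to a controller $\hat\K_N$.

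\begin{problem}\label{prob:stab}
What is the sample complexity of stabilizing $\CC^\mu_{n,\kappa}$ by a periodic controller?
\end{problem}
\begin{problem}\label{prob:fast}
Can time variation remove the exponential difficulty if a decay rate is prescribed, or if the system may be explosive?
\end{problem}

\section{Classes with a Free Frequency}
The effect of an input is always observed on top of the free response of the system. An adaptive controller would estimate $A$ and subtract the free response, but this is a nonlinear operation on the measurements. A linear controller needs one filter that predicts the free response for all candidate matrices $A$. The following condition provides it.

\begin{definition}[Free frequency]
A point $\zeta$ of the unit circle is $\Lambda$-free for a real matrix $A$ if every eigenvalue $\lambda$ of $A$ satisfies $|\lambda|\le1$ and $\operatorname{Re}(\bar\zeta\lambda)\le1-3/\Lambda$.
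\end{definition}

The condition removes a small cap around $\zeta$, and its mirror image, from the unit disk. Elsewhere in the disk the eigenvalues and their Jordan blocks are arbitrary.

\begin{lemma}[Prediction without a Model]\label{lem:predict}
Let $\Lambda\ge\Lambda_0$ be an integer, $|\zeta|=1$, and $\ell=2\Lambda^8$. For all integers $k\ge1$, $D\ge0$ there is a real polynomial $f_{k,D}$ of degree less than $k\ell$ such that
\[
\norm{A^{k\ell+D}-f_{k,D}(A)}\le2(4\ell)^D(2/3)^k
\]
for every real $A$ of dimension and norm at most $\Lambda$ for which $\zeta$ is $\Lambda$-free.
\end{lemma}

Hence, by watching the free response for long enough, a fixed filter can predict it as far ahead as we wish. Moreover, a free frequency can be guessed. Let $\rho(A)\le1$ and draw $\zeta$ uniformly from the circle. An eigenvalue lies in the cap only if its angle $\theta\in[-\pi,\pi]$ to $\zeta$ satisfies $2\theta^2/\pi^2\le1-\cos\theta<3/\Lambda$. A union bound gives
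\begin{equation}\label{eq:guess}
\P(\zeta\text{ is not $\Lambda$-free for }A)\le n\sqrt{3/(2\Lambda)}.
\end{equation}

\section{Stabilization without Data}
Our first theorem answers Problem~\ref{prob:stab}.

\begin{theorem}[Learning can be Unnecessary]\label{thm:zero}
Fix $n,p,\kappa,\mu,M$ and $0<\delta<1$. There is a random periodic controller $\K$, whose law depends only on these numbers, with order at most $5\kappa n$ and period
\[
T\le\poly\big(n,1/\delta,M^\kappa,(3M/\mu)^\kappa\big),
\]
such that for every $S\in\CC^\mu_{n,\kappa}$ with $p$ inputs
\[
\P\big(\K\text{ stabilizes }S\text{ and }\rho(S,\K)\le2^{-1/T}\big)\ge1-\delta.
\]
\end{theorem}

Time variation is essential here. Connect any dynamic time-invariant controller to the two hard systems of \citet{tsiamis2022}, and let $A_{\mathrm{cl}}$ be the closed-loop matrix. The two matrices $I-A_{\mathrm{cl}}$ agree except in the first row, which is $(0,\mp\mu,0,\dots,0)$. Their determinants sum to zero, whereas stability needs both to be positive. The exponential lower bound therefore applies to all such controllers \citep[cf.][]{zeng2026,shakouri2026}.

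\begin{remark}[Noise amplification]\label{rem:noise}
Theorem~\ref{thm:zero} guarantees a bounded state variance, as does the criterion $\rho(A+BK)<1$. It does not say that the variance is small. The coefficients of our predictors may be exponentially large in $T$, and we prove no useful bound on the LQR cost.
\end{remark}

\subsection{Sketch of the Construction}
We work with outputs $y_t=Cx_t$; Theorem~\ref{thm:zero} is the case $C=I$. Let $\Ob_\kappa$ be the matrix with block rows $C,CA,\dots,CA^{\kappa-1}$. From now on $\kappa$ may be any horizon for which the following conditions hold.

\begin{definition}[Admissible systems]\label{def:adm}
The triple $(A,B,C)$ is $(\Lambda,\kappa,\zeta)$-admissible if
\begin{enumerate}
\item[a)] $n,p,m,\kappa,\norm A,\norm B,\norm C\le\Lambda$;
\item[b)] $\zeta$ is $\Lambda$-free for $A$;
\item[c)] $\Ob_\kappa$ has full column rank, and the nonzero singular values of $\C_\kappa$ and $\Ob_\kappa$ lie in $[1/\Lambda,\Lambda]$;
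\item[d)] $\operatorname{dist}(A^tx,\range\,\C_\kappa)\le\Lambda e^{-t/\Lambda}\norm x$ for all $t\ge0$ and $x\in\R^n$.
\end{enumerate}
\end{definition}
Condition d) is automatic if $\C_\kappa$ has rank $n$. It is included to allow stable uncontrollable modes.

\begin{lemma}[One Period Contracts]\label{lem:period}
Let $\Lambda\ge\max\{\Lambda_0,p,m,\kappa\}$ be an integer and $|\zeta|=1$. There are $T\le\poly(\Lambda)$, independent of $\zeta$, and a linear output feedback on $0\le t<T$, of order $\kappa(3m+2p)$, such that every noiseless $(\Lambda,\kappa,\zeta)$-admissible system satisfies
\[
\norm{x_T}\le e^{-\Lambda^2}\norm{x_0},\qquad\max_{t<T}\big(\norm{x_t}+\norm{u_t}\big)\le\Lambda^{c\Lambda}\norm{x_0},
\]
where $c$ is an absolute constant.
\end{lemma}

If the model were known, we would stay idle until the last $\kappa$ steps of the period. We would then apply the inputs $v$ that solve
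\[
Gv+h=0,\qquad G=\Ob_\kappa\C_\kappa,\qquad h=\Ob_\kappa A^Tx_0.
\]
The controller solves this equation without ever knowing $G$. It first watches the free response and predicts $h$ by Lemma~\ref{lem:predict}. It then runs gradient descent, $v\leftarrow v-\Lambda^{-4}G'(Gv+h)$, and lets the plant do the multiplications. To obtain $Gv$, it feeds a tiny multiple of $v$ to the plant, subtracts the predicted free response, and rescales. Products with $G'$ are assembled from such probes entry by entry. Each of these operations is linear in the measurements. The unknown enters through $G'G\succeq0$, which plays the role of $b^2$ in~\eqref{eq:alternate}.

The state keeps moving during this computation. However, the error falls geometrically with the number of iterations, while a non-explosive state grows only polynomially in time. For an explosive system this comparison can fail, and Theorem~\ref{thm:iff} shows that no other linear design avoids the problem.

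\subsection{A Universal Linear Controller}
We can run successive periods with growing $\Lambda$. We also move the cap towards the point $1$ without letting it cover that point. Every finite spectrum is then eventually avoided, so we need neither randomness nor bounds on the system.

\begin{theorem}[One Controller for All Non-Explosive Systems]\label{thm:universal}
There is an absolute constant $\alpha>0$ with the following property. For all $p,m$ there exist matrices $K_{t,s}\in\R^{p\times m}$ such that, for every stabilizable and detectable system
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t
\]
of any dimension with $\rho(A)\le1$, the feedback $u_t=\sum_{s\le t}K_{t,s}y_s$ gives
\[
\norm{x_t}+\norm{u_t}\le c_S\exp(-t^\alpha)\norm{x_0}\qquad\text{for all }t\ge0\text{ and all }x_0.
\]
The constant $c_S$ depends only on $(A,B,C)$.
\end{theorem}

\subsection{What Must Be Known about the Poles}
Theorem~\ref{thm:zero} is randomized, and the convergence in Theorem~\ref{thm:universal} is slower than exponential. The next result shows that neither feature can be removed.

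\begin{theorem}[Necessary and Sufficient Spectral Knowledge]\label{thm:iff}
Let $E\subset\mathbb C$ be closed and symmetric under conjugation. Call a compact set of controllable pairs $(A,B)$ of a common size an $E$-family if all eigenvalues of its members lie in $E$. The following are equivalent.
\begin{enumerate}
\item[i)] Every $E$-family is stabilized by a single periodic controller.
\item[ii)] Every $E$-family has a single linear controller $\K$ with $\rho(S,\K)<1$ for all its members.
\item[iii)] $E$ is contained in the closed unit disk and misses a point of the unit circle.
\end{enumerate}
\end{theorem}

The need to miss a point is already visible for the harmonic oscillators
\begin{equation}\label{eq:osc}
x_{t+1}=\begin{bmatrix}\tau&-1\\1&0\end{bmatrix}x_t+\begin{bmatrix}1\\0\end{bmatrix}u_t,\qquad\tau\in[-2,2].
\end{equation}
They belong to $\CC^1_{2,2}$ with $M=3$. By Theorem~\ref{thm:zero}, a periodic controller can stabilize all but an arbitrarily small fraction of them. Yet no linear controller has $\rho(S,\K)<1$ for all of them.

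\section{Difficulty of Fast Stabilization}
We turn to Problem~\ref{prob:fast}. Both of its parts ask us to reduce the growth rate of the system by a prescribed factor $e^{-\gamma}$.

\begin{theorem}[Fast Stabilization is Hard]\label{thm:lower}
Let $3\le\kappa\le n$, $0<\mu\le2/5$, $1\le a\le M$, $\gamma>0$, and $0\le\delta<1/2$. Suppose that a learner satisfies Assumption~\ref{ass:main} and outputs a linear controller with
\[
\P_S\big(\rho(S,\hat\K_N)>ae^{-\gamma}\big)\le\delta
\]
for every $S\in\CC^{\mu,a}_{n,\kappa}$ with $H=I$ and $n-\kappa+1$ inputs. Then
\[
1+N\sigma_u^2\ge\frac14\Big(\frac1\mu\Big)^{2\kappa-4}\Big(\frac{\tanh\gamma}{e}\Big)^{\frac{2}{1-2\delta}}.
\]
\end{theorem}

To read the bound, take $\kappa=n$ and fix $\mu\le2/5$, $M$, and $0<\delta<1/2$. For $a=1$ and $N\sigma_u^2\le\poly(n)$, it forces $\gamma\le\exp(-\Omega(n))$. Theorem~\ref{thm:zero} attains $\gamma\ge\exp(-O(n))$ with $N=0$. The best decay exponent is therefore $\exp(-\Theta(n))$, both with polynomially many samples and with none. If instead $M>1$ and we take $a=e^\gamma$, the requirement is weaker than stability. It takes exponentially many samples even when $a=1+1/\poly(n)$.

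\subsection{Sketch of Lower Bound Proof}
The earlier lower bounds compare two systems. That cannot work here, since any two controllable systems have a common periodic stabilizer \citep{kpt1985}. We use a continuum instead. Let $S_b$ have the state $(\xi,z_0,\dots,z_{\kappa-2})$, noise matrix $H=I$, and noiseless dynamics
\begin{equation}\label{eq:family}
\xi^+=a\xi+bu,\qquad z_0^+=\mu u,\qquad z_j^+=\mu z_{j-1}\ \ (1\le j\le\kappa-3),\qquad z_{\kappa-2}^+=az_{\kappa-3}.
\end{equation}
This is a scalar plant in parallel with a delay line. The delay line says nothing about $b$. Its purpose is to keep the system robustly coupled while $b$ ranges over exponentially different magnitudes.

\begin{lemma}[Robust Coupling Allows Tiny Gains]\label{lem:coupled}
Let $\kappa,\mu,a$ be as in Theorem~\ref{thm:lower} and set $\beta=\mu^{\kappa-2}$. Then $S_b\in\CC^{\mu,a}_{\kappa,\kappa}$ whenever $\beta\le|b|\le1/2$.
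\end{lemma}

Under any linear controller, the response $\xi_t$ to $\xi_0=1$ is a polynomial in $b$ of degree at most $t$, equal to $a^t$ at $b=0$. Such polynomials can be small on only a limited number of scales.

\begin{lemma}[A Linear Controller Covers Few Scales]\label{lem:scales}
Let $a,\gamma>0$, and let $P_t$ be complex polynomials with $\deg P_t\le t$ and $|P_t(0)|=a^t$. Let $F$ be the set of $b>0$ for which $\limsup_t|P_t(\pm b)|^{1/t}\le ae^{-\gamma}$ holds with both signs. Then
\[
\int_F\frac{db}{b}\le\log\coth\gamma.
\]
\end{lemma}

The data cannot distinguish the scales between $\beta$ and $1/(\sigma_u\sqrt N)$, so the controller has to cover most of them. Comparing the two counts gives Theorem~\ref{thm:lower}.

\subsection{Sample Complexity Upper Bounds}
On the family~\eqref{eq:family}, the factor $\mu^{-2\kappa+4}$ is exact, and the exponent of $\gamma$ becomes exact as $\delta\to0$.

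\begin{proposition}[Matching Tradeoff]\label{prop:tight}
Let $a=1$, $0<\gamma\le\log2$, and $0<\delta<1$. If
\[
N\sigma_u^2\ge32\gamma^2\Big(\frac1\mu\Big)^{2\kappa-4}\log\frac2\delta,
\]
then a learner can output a periodic gain $u_t=K_tx_t$ such that $\rho(S_b,\hat\K_N)\le e^{-\gamma}$ with probability at least $1-\delta$, for every $\beta\le|b|\le1/2$.
\end{proposition}

\section{Conclusion}
For non-explosive systems, the exponential sample complexity of stabilization is a property of time-invariant controllers. A linear periodic controller needs only one frequency at which the plant has no pole, and such a frequency can be guessed. Data remain necessary for fast convergence and for explosive poles, and there the exponential lower bound applies to every linear controller.

Two questions remain open. Our controller has memory, and we do not know whether a periodic gain $u_t=K_tx_t$ suffices in Theorem~\ref{thm:zero}. We also do not know the smallest stationary variance that a linear controller can achieve without data.

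\appendix
\section{Prediction Bounds}
We start with a standard bound on matrix powers. If $X$ is $n\times n$ and $\rho(X)\le\theta$ with $\theta>0$, then
\begin{equation}\label{eq:powers}
\norm{X^t}\le\theta^t\big(1+2t\norm X/\theta\big)^n.
\end{equation}
Indeed, the Schur form of $X$ is the sum of a diagonal matrix of norm at most $\theta$ and a strictly upper triangular matrix of norm at most $2\norm X$. In the expansion of its $t$-th power, every product with $n$ or more strictly triangular factors vanishes. The remaining terms have total norm at most $\sum_{j<n}\binom tj\theta^{t-j}(2\norm X)^j$, which gives~\eqref{eq:powers}.

\subsection{Proof of Lemma~\ref{lem:predict}}
\textbf{Step a) A monic polynomial that is small outside the cap.} Let $s=1/\Lambda$, $r=1-s$, $\nu=\Lambda^2$, and
\[
\psi(z)=z^\nu+s\sum_{j=1}^\nu r^{j-1}z^{\nu-j}=z^\nu\,\frac{z-r+s}{z-r}-\frac{sr^\nu}{z-r}.
\]
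The non-leading coefficients are positive and sum to less than one, so all roots of $\psi$ lie in the unit disk. Suppose that $|z|\le1$ and $\operatorname{Re}z\le1-3s$. Then $2s\le|z-r|\le2$ and
\[
|z-r+s|^2=|z-r|^2+2s(\operatorname{Re}z-r)+s^2\le|z-r|^2-3s^2.
\]
Since $r^\nu\le e^{-\Lambda}\le s^2/4$, we obtain
\[
|\psi(z)|\le\sqrt{1-3s^2/4}+s^2/8\le1-s^2/4.
\]

\noindent\textbf{Step b) From eigenvalues to norms.} The polynomial $q_0(z)=\psi(\bar\zeta z)\psi(\zeta z)$ is real and monic. The spectrum of $A$ is symmetric under conjugation, so Step a) applies to both factors at every eigenvalue. Hence $\rho(q_0(A))\le1-s^2/4$. Also $\norm{q_0(A)}\le4\Lambda^{2\nu}$. Put $q=q_0^{\Lambda^6}$, which has degree $\ell$. By~\eqref{eq:powers},
\[
\log\norm{q(A)}\le-\Lambda^4/4+\Lambda\log\big(1+16\Lambda^{6+2\Lambda^2}\big).
\]
The last term is $O(\Lambda^3\log\Lambda)$, so $\norm{q(A)}\le1/2$ for $\Lambda\ge\Lambda_0$.

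\noindent\textbf{Step c) The predictor.} Define $f_{k,D}$ by division with remainder,
\[
z^{k\ell+D}=q(z)^kg(z)+f_{k,D}(z),\qquad\deg f_{k,D}<k\ell.
\]
Let $R=4\ell\ge2\Lambda$. The function $f_{k,D}(z)q(z)^{-k}(zI-A)^{-1}$ is holomorphic for $|z|\ge R$ and is $O(|z|^{-2})$ at infinity. Its integral over $|z|=R$ is therefore zero, and Cauchy's formula gives
\[
g(A)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{z^{k\ell+D}}{q(z)^k}(zI-A)^{-1}dz.
\]
On this circle $|q(z)|\ge(R-1)^\ell\ge\frac34R^\ell$ and $\norm{(zI-A)^{-1}}\le2/R$. Thus $\norm{g(A)}\le2R^D(4/3)^k$. Multiplying by $\norm{q(A)^k}\le2^{-k}$ proves the lemma.\hfill$\blacksquare$

\section{Controllers that Need No Data}
\subsection{Algorithm}
We describe the controller of Lemma~\ref{lem:period}. With $\ell=2\Lambda^8$, set
\begin{gather*}
\epsilon=e^{-\Lambda^3},\qquad k=5\Lambda^3,\qquad L=k\ell,\qquad d=\Lambda^{11},\qquad J=d(1+\kappa^2mp),\\
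D_0=J(L+2\kappa),\qquad k_0=k+\lceil3(D_0+2\kappa)\log(4\ell)\rceil,\qquad T=k_0\ell+D_0+\kappa.
\end{gather*}
Then $d\le T\le\poly(\Lambda)$ and $(2/3)^k\le\epsilon^2$. For $f(z)=\sum_jf_jz^j$, write $f[y]_t=\sum_jf_jy_{t+j}$. If the input is zero while these outputs are collected, then $f[y]_t=Cf(A)x_t$.

To \emph{apply} $v\in\R^{\kappa p}$ means to use its $\kappa$ blocks as consecutive inputs, last block first. This adds $\C_\kappa v$ to the state. A \emph{probe} with argument $v$, started at time $t$, uses zero input for $L$ steps, applies $\epsilon v$, and uses zero input for $\kappa$ more steps. It returns
\[
\Probe(v)=\epsilon^{-1}\big(y_{t+L+\kappa+i}-f_{k,\kappa+i}[y]_t\big)_{i=0}^{\kappa-1}\in\R^{\kappa m}.
\]
One period consists of three stages.
\begin{enumerate}
\item \textbf{Predict.} Use zero input for $k_0\ell$ steps and form $\hat h=\big(f_{k_0,D_0+\kappa+i}[y]_0\big)_{i=0}^{\kappa-1}$.
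\item \textbf{Solve.} Set $v_0=0$. In round $j=0,\dots,d-1$, compute
\begin{gather*}
\hat r_j=\Probe(v_j)+\hat h,\qquad[g_j]_l=\sum_{i=1}^{\kappa m}\big[\Probe([\hat r_j]_i\,e_l)\big]_i\quad(1\le l\le\kappa p),\\
v_{j+1}=v_j-\Lambda^{-4}g_j.
\end{gather*}
The $J$ probes run one after another and take $D_0$ steps in total.
\item \textbf{Cancel.} Apply $v_d$, and clear the memory at the last step.
\end{enumerate}
The schedule is fixed in advance, and every update is linear with fixed coefficients. The sums $f[y]_t$ are accumulated as the outputs arrive. It is therefore enough to store $\hat h$, $\hat r_j$, the result of the current probe, $v_j$, and $g_j$, which takes $\kappa(3m+2p)$ states.

\subsection{Proof of Lemma~\ref{lem:period}}
By linearity we may take $\norm{x_0}=1$. We write $X\lesssim Y$ if $X\le\Lambda^{c\Lambda}Y$ for an absolute constant $c$. Thus $T\lesssim1$ and $(4\ell)^{2\kappa}\lesssim1$, and~\eqref{eq:powers} with $\theta=1$ gives $\max_{t\le T}\norm{A^t}\lesssim1$. Recall that $G=\Ob_\kappa\C_\kappa$ and $h=\Ob_\kappa A^Tx_0$, so $\norm h\lesssim1$. Since $\Ob_\kappa$ is injective, $G$ and $\C_\kappa$ have the same kernel, and the nonzero singular values of $G$ lie in $[\Lambda^{-2},\Lambda^2]$.

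\noindent\textbf{Step a) Prediction errors.} The choice of $k_0$ ensures $(4\ell)^{D_0+2\kappa}(2/3)^{k_0}\le\epsilon^2$. By Lemma~\ref{lem:predict},
\begin{equation}\label{eq:target}
\norm{\hat h-h}\lesssim\epsilon^2.
\end{equation}
For a probe started at time $t$, we have $x_{t+L+\kappa}=A^{L+\kappa}x_t+\epsilon\C_\kappa v$. Block $i$ of $\Probe(v)-Gv$ therefore equals $\epsilon^{-1}C\big(A^{L+\kappa+i}-f_{k,\kappa+i}(A)\big)x_t$. By Lemma~\ref{lem:predict} again,
\begin{equation}\label{eq:probe}
\norm{\Probe(v)-Gv}\lesssim\epsilon\norm{x_t}.
\end{equation}
Note that $x_t$ includes whatever the earlier probes have left in the plant.

\noindent\textbf{Step b) The iterates track gradient descent.} Define the exact iteration
\[
v^\star_0=0,\qquad v^\star_{j+1}=(I-\Lambda^{-4}G'G)v^\star_j-\Lambda^{-4}G'h.
\]
Since $\norm{I-\Lambda^{-4}G'G}\le1$, we have $\norm{v_j^\star}\le d\norm h\lesssim1$ for all $j\le d$.

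We claim that every probe has an argument of norm at most $\epsilon^{-1/2}$. Assume this for all probes completed by some time in the second stage. Every input so far has then had norm at most $\epsilon^{1/2}$. Summing at most $T$ responses, we find that up to this time
\begin{equation}\label{eq:ringing}
\norm{x_t-A^tx_0}\lesssim\epsilon^{1/2},\qquad\norm{x_t}\lesssim1.
\end{equation}
By~\eqref{eq:probe}, each completed probe has error $\lesssim\epsilon$. We also have the identity $\sum_i[G([\hat r_j]_ie_l)]_i=[G'\hat r_j]_l$. Together with~\eqref{eq:target}, this shows that the quantities computed so far satisfy
\[
\norm{\hat r_j-Gv_j-h}\lesssim\epsilon,\qquad\norm{g_j-G'\hat r_j}\lesssim\epsilon.
\]
Each completed round is thus an exact gradient step plus an error $\lesssim\epsilon$. The exact step is non-expansive, so these errors at most add up. There are at most $d$ of them, and therefore
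\begin{equation}\label{eq:track}
\norm{v_j-v_j^\star}\lesssim\epsilon.
\end{equation}
The argument of the next probe is either $v_j$ or $[\hat r_j]_ie_l$, and so has norm $\lesssim1$. The constant in this bound was derived from the induction hypothesis alone and is the same for every probe. For $\Lambda\ge\Lambda_0$ we have $\Lambda^{c\Lambda}\le e^{\Lambda^3/2}=\epsilon^{-1/2}$. The claim follows by induction, and \eqref{eq:ringing} and \eqref{eq:track} hold through the end of the second stage.

\noindent\textbf{Step c) The final state.} The residuals $r_j=Gv_j^\star+h$ satisfy $r_0=h$ and $r_{j+1}=(I-\Lambda^{-4}GG')r_j$. This map contracts $\range\,G$ by the factor $1-\Lambda^{-8}$ and fixes its orthogonal complement. By condition d), the component of $h$ in the complement has norm at most $\Lambda^2e^{-T/\Lambda}\lesssim\epsilon$. Since $(1-\Lambda^{-8})^d\le\epsilon$, we get $\norm{r_d}\lesssim\epsilon$. By condition c) and~\eqref{eq:track},
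\[
\norm{A^Tx_0+\C_\kappa v_d}\le\Lambda\norm{h+Gv_d}\lesssim\epsilon.
\]
The state $x_T$ differs from $A^Tx_0+\C_\kappa v_d$ by the response to the probes, which is $\lesssim\epsilon^{1/2}$. Hence $\norm{x_T}\le\Lambda^{c\Lambda}e^{-\Lambda^3/2}\le e^{-\Lambda^2}$ for $\Lambda\ge\Lambda_0$. Finally, all inputs in the period have norm $\lesssim1$, and therefore so do all states.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:zero}}
Take $C=I$, draw $\zeta$ uniformly from the unit circle, and let
\[
\Lambda=\Big\lceil\max\big\{\Lambda_0,\ 2n^2/\delta^2,\ nM^\kappa,\ \mu^{-1}(3M/\mu)^\kappa\big\}\Big\rceil.
\]
Let $\K$ repeat the controller of Lemma~\ref{lem:period} periodically. Its order is at most $5\kappa n$, because $p\le m=n$. Its period is $T\le\poly(\Lambda)$, and its coefficients are continuous in $\zeta$.

Fix $S\in\CC^\mu_{n,\kappa}$. Both $\C_\kappa$ and $\Ob_\kappa$ have norm at most $\sqrt\kappa M^\kappa$. Their least singular values are at least $1/\Lambda$, by~\eqref{eq:gramian} and $\Ob_\kappa'\Ob_\kappa\succeq I$. So conditions a), c), and d) of Definition~\ref{def:adm} hold. By~\eqref{eq:guess}, condition b) holds with probability at least $1-\delta$. Since the memory is cleared, the transition matrix of $(x,\eta)$ over one period has the form
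\[
\begin{bmatrix}\Phi_T&*\\0&0\end{bmatrix}.
\]
When b) holds, Lemma~\ref{lem:period} gives $\norm{\Phi_T}\le1/2$. Then $\K$ stabilizes $S$ and $\rho(S,\K)\le2^{-1/T}$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:universal}}
For $j=j_0,j_0+1,\dots$, where $j_0=\max\{\Lambda_0,p,m\}$, run one period of the controller of Lemma~\ref{lem:period} with
\[
\Lambda=j,\qquad\kappa=\lceil\log j\rceil,\qquad\zeta=\exp(\mathrm i\,j^{-1/4}).
\]
There is an absolute $\alpha\in(0,1)$ such that period $j$ ends by time $j^{1/\alpha}$.

Assume first that $(A,C)$ is observable. We check that the system is admissible for all large $j$. Condition a) is clear. For b), an eigenvalue $\lambda\ne1$ has $\operatorname{Re}(\bar\zeta\lambda)\to\operatorname{Re}\lambda<1$, while for $\lambda=1$ we eventually have $\cos(j^{-1/4})\le1-3/j$. For c), once $\kappa\ge n$, the matrices $\C_\kappa\C_\kappa'$ and $\Ob_\kappa'\Ob_\kappa$ increase with $\kappa$ and have constant ranges. Their nonzero eigenvalues are thus bounded away from zero. By~\eqref{eq:powers}, their norms grow at most polynomially in $\kappa$, hence more slowly than $j$. For d), $\range\,\C_\kappa$ is the reachable subspace when $\kappa\ge n$. It is invariant under $A$, and the induced map on the quotient space is stable, by stabilizability.

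From some index on, period $j$ therefore contracts the state by $e^{-j^2}$. The finitely many earlier periods contribute a constant factor. For $t$ in period $j$ we obtain
\[
\norm{x_t}+\norm{u_t}\le c_S'\,j^{cj}e^{-(j-1)^2}\norm{x_0}\le c_Se^{-j}\norm{x_0}\le c_Se^{-t^\alpha}\norm{x_0}.
\]

In general, split the state into its observable and unobservable parts. The observable part is a stabilizable, observable, non-explosive system with the same output, so the bound holds for it and for $u_t$. By detectability, the unobservable part is a stable system driven by these two signals. It obeys the same bound with a larger constant, because $(t-s)^\alpha\ge t^\alpha-s^\alpha$ and $\sum_s\theta^se^{s^\alpha}<\infty$ for $0\le\theta<1$.\hfill$\blacksquare$

\section{Limits of Linear Controllers}
For a compact set $V\subset\R$ of positive measure, define \citep{pommerenke1960}
\[
\varphi_V(z)=\tanh\Big(\frac14\int_V\frac{dv}{v-z}\Big),\qquad z\notin V.
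\]
The imaginary part of the integral has modulus less than $\pi$. Hence $\varphi_V$ is holomorphic off $V$ with $|\varphi_V|\le1$, and it vanishes at infinity. If $Q$ is a polynomial of degree at most $t$, then $Q\varphi_V^t$ is holomorphic on the complement of $V$ in the Riemann sphere. The maximum principle gives
\begin{equation}\label{eq:BW}
|Q(z)|\,|\varphi_V(z)|^t\le\max_V|Q|,\qquad z\notin V.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:scales}}
Define $Q_t$ by $Q_t(b^2)=P_t(b)P_t(-b)/P_t(0)^2$. It has degree at most $t$, and $Q_t(0)=1$. Fix $0<\gamma'<\gamma$ and a compact interval $I\subset(0,\infty)$. For $t\ge1$, let
\[
V_t=\{v\in I:|Q_t(v)|\le e^{-2\gamma't}\}.
\]
If $V_t$ has positive measure, then~\eqref{eq:BW} at $z=0$ gives $\varphi_{V_t}(0)\le e^{-2\gamma'}$. Equivalently,
\[
\int_{V_t}\frac{dv}v\le2\log\coth\gamma'.
\]
This also holds if $V_t$ has measure zero. If $b\in F$ and $b^2\in I$, then $b^2\in V_t$ for all large $t$. Fatou's lemma and $dv/v=2\,db/b$ yield $\int_{\{b\in F:\,b^2\in I\}}db/b\le\log\coth\gamma'$. Now let $I$ increase to $(0,\infty)$ and $\gamma'$ to $\gamma$.\hfill$\blacksquare$

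\subsection{Proof of Theorem~\ref{thm:iff}}
Assume iii), and pick $\zeta\notin E$ on the unit circle. Since $E$ is a compact subset of the closed disk, $\sup_{\lambda\in E}\operatorname{Re}(\bar\zeta\lambda)<1$. By compactness, all members of a given $E$-family are $(\Lambda,n,\zeta)$-admissible with $C=I$ and one common $\Lambda$. Then i) follows as in the proof of Theorem~\ref{thm:zero}. Clearly i) implies ii). It remains to refute ii) in the two cases where iii) fails.

\noindent\textbf{Case a) $E$ contains a point $\lambda$ with $|\lambda|>1$.} Let $\gamma=\log|\lambda|$. Identify $\R^2$ with $\mathbb C$, let $A$ be multiplication by $\lambda$, and let $B=bI_2$ with $b$ real and $1\le|b|\le2\coth\gamma$. These pairs form an $E$-family. Under any linear controller, the response to $x_0=1$ is a complex polynomial $P_t(b)$ of degree at most $t$, with $P_t(0)=\lambda^t$. If ii) held, the set $F$ of Lemma~\ref{lem:scales}, with $a=|\lambda|$, would contain $[1,2\coth\gamma]$. This contradicts the lemma.

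\noindent\textbf{Case b) $E$ contains the unit circle.} The oscillators~\eqref{eq:osc} form an $E$-family. Fix a linear controller and let $x_0=e_1$. By induction, $x_t$ and $u_t$ are polynomials in $\tau$ of degree at most $t$, and the first entry $P_t(\tau)$ of $x_t$ is monic of degree $t$. So $z^tP_t(z+1/z)$ is a polynomial with value $1$ at $z=0$. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\int_0^{2\pi}\frac1t\log|P_t(2\cos\theta)|\,d\theta\ge0.
\end{equation}
Suppose that $\limsup_t\frac1t\log|P_t(\tau)|<0$ for every $\tau\in[-2,2]$. The compact sets $\{\tau\in[-2,2]:\sup_t|P_t(\tau)|\le j\}$, $j\ge1$, then cover the interval. One of them, say $V$, has positive measure. The function $\varphi_V$ has no zero on $|z|=3$: the integral defining it has nonzero imaginary part for non-real $z$, and an integrand of constant sign for $z=\pm3$. By~\eqref{eq:BW}, the functions $\frac1t\log|P_t|$ are bounded above on $|z|=3$, uniformly in $t$. By the maximum principle, the same is true on $[-2,2]$. The reverse Fatou lemma applied to~\eqref{eq:jensen} now gives
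\[
\int_0^{2\pi}\limsup_{t\to\infty}\frac1t\log|P_t(2\cos\theta)|\,d\theta\ge0.
\]
The integrand is negative everywhere, which is a contradiction.\hfill$\blacksquare$

\section{Bounds for the Problem of Fast Stabilization}
\subsection{Proof of Lemma~\ref{lem:coupled}}
We have $\norm A=\rho(A)=a\le M$ and $\norm B^2=b^2+\mu^2\le1$. Let $\Delta_j$ be the distance of $A^jB$ from the span of $B,\dots,A^{j-1}B$. With one input, the staircase basis is obtained from these vectors by Gram--Schmidt. The couplings are, up to sign, $\Delta_0$ and the ratios $\Delta_j/\Delta_{j-1}$ for $1\le j\le\kappa-1$. Clearly $\Delta_0=\norm B\ge\mu$.

For $j\le\kappa-2$, the vector $A^jB$ has entry $ba^j$ in coordinate $\xi$, entry $\pi_j$ in coordinate $z_j$, and zeros elsewhere. Here $\pi_j=\mu^{j+1}$ for $j\le\kappa-3$, and $\pi_{\kappa-2}=a\mu^{\kappa-2}$. The only nonzero entry of $A^{\kappa-1}B$ is $ba^{\kappa-1}$, in coordinate $\xi$. Put
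\[
X_j=b^2a^{2j}/\pi_j^2,\qquad Y_j=1+X_0+\dots+X_j,\qquad Y_{-1}=1.
\]
The Gram determinant of $B,\dots,A^jB$ is $Y_j\prod_{i\le j}\pi_i^2$ for $j\le\kappa-2$. For $j=\kappa-1$ it is $b^2a^{2\kappa-2}\prod_{i\le\kappa-2}\pi_i^2$. Taking ratios,
\[
\Delta_j^2=\pi_j^2\frac{Y_j}{Y_{j-1}}\quad(j\le\kappa-2),\qquad\Delta_{\kappa-1}^2=a^2\pi_{\kappa-2}^2\frac{X_{\kappa-2}}{Y_{\kappa-2}}.
\]
Let $\varrho=a^2/\mu^2\ge25/4$ and $\omega=b^2/(a^2-\mu^2)\in(0,1)$. The sequence $\hat Y_j=1-\omega+\omega\varrho^{j+1}$ is log-convex, and it equals $Y_j$ for $-1\le j\le\kappa-3$. For $1\le j\le\kappa-3$ this gives
\[
\Delta_j^2/\Delta_{j-1}^2=\mu^2Y_jY_{j-2}/Y_{j-1}^2\ge\mu^2.
\]
Next, $X_{\kappa-2}=X_{\kappa-3}=:X$, and $X\ge1$ because $|b|\ge\beta$. We have $a^2Y_{\kappa-2}\ge\mu^2Y_{\kappa-3}+a^2X=\mu^2\hat Y_{\kappa-2}$. Log-convexity again gives
\[
\Delta_{\kappa-2}^2/\Delta_{\kappa-3}^2=a^2Y_{\kappa-2}Y_{\kappa-4}/Y_{\kappa-3}^2\ge\mu^2.
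\]
Finally, $s=Y_{\kappa-3}/X$ satisfies $1\le s\le1+(1-1/\varrho)^{-1}<3$. Therefore
\[
\Delta_{\kappa-1}^2/\Delta_{\kappa-2}^2=a^2s/(1+s)^2\ge3/16>\mu^2.\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
If $n>\kappa$, replace the matrices $A,B$ of $S_b$ by $A\oplus0_{n-\kappa}$ and $B\oplus I_{n-\kappa}$. The new states join the first block of the staircase form, so the index and the robust coupling are preserved. In either case, Lemma~\ref{lem:coupled} shows that the guarantee of the learner applies to $S_b$ for $\beta\le|b|\le1/2$.

Fix a linear controller $\K$, and start the noiseless closed loop from $\xi_0=1$ with all other states zero. By induction, $x_t$ is a polynomial in $b$ of degree at most $t$, and $\xi_t=a^t$ when $b=0$. By Lemma~\ref{lem:scales}, the set
\[
F(\K)=\{b>0:\rho(S_b,\K)\le ae^{-\gamma}\text{ and }\rho(S_{-b},\K)\le ae^{-\gamma}\}
\]
satisfies $\int_{F(\K)}db/b\le\log\coth\gamma$.

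Let $\P_b$ be the joint law of the data and of the learner's randomness under $S_b$. The parameter $b$ affects only the conditional mean of $\xi_{t+1}$, through the first input. For $\beta\le|b|\le1/2$, the chain rule gives
\[
D_{\mathrm{KL}}(\P_\beta\,\|\,\P_b)=\frac{(b-\beta)^2}2\sum_{t=0}^{N-1}\E_\beta[u_t]_1^2\le2b^2N\sigma_u^2.
\]
By Pinsker's inequality, the total variation distance is at most $|b|\sigma_u\sqrt N$. Using this for both signs,
\[
\P_\beta\big(b\in F(\hat\K_N)\big)\ge1-2\delta-2b\sigma_u\sqrt N,\qquad\beta\le b\le1/2.
\]
Let $b_1=1/(2\sqrt{1+N\sigma_u^2})\le1/2$. If $b_1\ge\beta$, we integrate over $[\beta,b_1]$ against $db/b$. Fubini's theorem gives
\[
\log\coth\gamma\ge(1-2\delta)\log(b_1/\beta)-1.
\]
If $b_1<\beta$, this inequality is trivial. Hence $b_1\le\beta(e\coth\gamma)^{1/(1-2\delta)}$, which rearranges to the stated bound.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:tight}}
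Use the constant input $u_t=\sigma_u$ and set $\hat b=\xi_N/(N\sigma_u)$. This estimate is Gaussian with mean $b$ and variance $1/(N\sigma_u^2)$. With probability at least $1-\delta$, we have $|\hat b-b|\le\epsilon_1\triangleq\beta/(4\gamma)$. We work on this event. The states $z_j$ are delayed multiples of the input, so it is enough to control $\xi$.

If $|\hat b|\ge2\epsilon_1$, use $u_t=-\xi_t/\hat b$. Then $|1-b/\hat b|\le1/2\le e^{-\gamma}$.

Otherwise $\beta\le|b|\le\bar\beta\triangleq3\epsilon_1$, and we use Chebyshev step sizes \citep{young1953}. Let $j=\lceil2/\gamma\rceil$, let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and set
\[
P(b)=\mathsf T_j\Big(\frac{\bar\beta^2+\beta^2-2b^2}{\bar\beta^2-\beta^2}\Big)\Big/\,\mathsf T_j\Big(\frac{\bar\beta^2+\beta^2}{\bar\beta^2-\beta^2}\Big).
\]
This polynomial has $2j$ nonzero real roots $b^{(i)}$, and $P(0)=1$. Cycling through the gains $u_t=-\xi_t/b^{(i)}$ therefore multiplies $\xi$ by $P(b)$ every $2j$ steps. For $\beta\le|b|\le\bar\beta$,
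\[
|P(b)|\le2\Big(\frac{\bar\beta-\beta}{\bar\beta+\beta}\Big)^j\le2e^{-2j\beta/\bar\beta}=2e^{-8j\gamma/3}\le e^{-2j\gamma}.\tag*{$\blacksquare$}
\]

\end{document}
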